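\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Zero Leakage with Linear Storage in Federated Learning with Top $r$ Sparsification: Schemes and Converse Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study federated learning (FL) with top $r$ sparsification, where a model of $L$ symbols is held by $N$ non-colluding databases. The known schemes for this problem either store a number of symbols quadratic in the model size or leak information about the updated indices, and their guarantee covers one round. We give a scheme that leaks nothing over any number of rounds and stores at most $L$ symbols per database. Over sufficiently large extension fields, its reading and writing costs are also below the known ones. We then prove a converse for non-interactive schemes with linear storage and arbitrary upload messages. In the limit of large extension fields, it matches our scheme at $N-2$ operating points up to a factor $1-O_N(r)$. The factor is $1-3r$ at the balanced point for odd $N$. A weaker converse holds without linearity. Finally, when privacy is needed for one round only, a simple scheme over any field has zero leakage, linear storage and at most half the known writing cost.
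\end{abstract}

\section{Introduction}
In federated learning (FL), many users train a common model by repeatedly downloading parameters and uploading updates. Top $r$ sparsification makes this cheaper by restricting each upload to the fraction $r$ of the updates that matter most. Both the uploaded values and the choice of positions depend on the user's data, so a private scheme has to hide both.

Vithana and Ulukus \cite{sparse,source} studied this problem with $N$ non-colluding databases. Their users send indices through a secret permutation, which the databases undo with secret-shared permutation matrices. For a model of $L$ symbols, these matrices occupy $O(L^2)$ symbols. The main theorem of \cite{source} reduces this to $O(L^2/B)$ by cutting the model into $B$ segments, and pays by revealing how many updates fall in each segment. Coded storage saves a further factor of order $N^2$ at a higher communication cost \cite{segment,journal}. These are the best results we know of for this model. They are achievability results for a single user in a single round \cite[Theorem~1]{journal}. Since the permutation is reused, two uploads reveal the size of the intersection of their index sets, even when $B=1$.

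Related work treats other models. Jia and Jafar \cite{acsa} use cross subspace alignment (CSA) \cite{csa} to read and write one submodel with privacy over all rounds. Tang, Zhu and Tang \cite{topk} hide top $K$ indices in secure aggregation by having every user share a full permutation matrix offline. Distributed point functions compress the shares of a vector with one non-zero entry, and can be information theoretically private \cite{itdpf}. The constructions in \cite{dmpf,preamble} handle many non-zero entries under computational assumptions.

In this paper, we show that storage does not have to be traded against leakage. Our main scheme uses no permutation. The user shares a short encoding of the updated values, together with one selector that erases all positions outside its index set. The databases multiply the two locally. The trade-off that remains is between the writing cost on one side, and the storage and reading costs on the other. We prove converse bounds showing that this trade-off is unavoidable for non-interactive schemes that are private over all rounds. For linear storage, large extension fields and small $r$, our scheme nearly meets the bound.

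\section{Problem Formulation}\label{problem}
We use the system of \cite{source}. The model $W\in\F_q^L$ consists of $P$ subpackets of $\ell=L/P$ symbols, and $W_{s,i}$ is symbol $i$ of subpacket $s$. There are $N\geq2$ databases, which neither collude nor communicate. Let $0<r<1$ and $0<r'\leq 1$ be such that $k=Pr$ and $k'=Pr'$ are integers. We write $[n]=\{1,\dotsc,n\}$ and take entropies to base $q$.

At initialization, a random variable $\kappa$ with finitely many values is drawn independently of the model and the updates. The content $S_n^{[0]}$ of database $n$ is a function of $(W^{[0]},\kappa)$. A coordinator may give any part of $\kappa$ to the users as a common key. Round $t$ serves one user and has two phases.

\emph{Reading phase:} A downlink protocol selects a set $J$ of $k'$ subpackets, possibly by their permuted indices. The scheme must support every such set. The user sends nothing. Each database sends an answer computed from its content, and the user must recover $W_J^{[t-1]}$ without error.

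\emph{Writing phase:} The user has a set $X^{[t]}$ of $k$ subpackets and an arbitrary update $\Delta^{[t]}\in\F_q^L$ that vanishes outside $X^{[t]}$. It sends one message $G_n^{[t]}$ to each database $n$, which computes $S_n^{[t]}$ from $S_n^{[t-1]}$ and $G_n^{[t]}$. The model becomes $W^{[t]}=W^{[t-1]}+\Delta^{[t]}$. As in \cite{sparse,source,segment,journal}, all schemes are \emph{non-interactive}: the messages are generated from $(X^{[t]},\Delta^{[t]})$, the key and fresh randomness, by a rule that is the same in every round.

\emph{Single-round privacy:} This is the requirement in \cite{source}. For all $n$ and $t$, the message $G_n^{[t]}$ is independent of the updated values, and $I(W^{[t]};S_n^{[t]})=0$. The leakage is $I(X^{[t]};G_n^{[t]})$.

\emph{All-round privacy:} For all $n$ and $T$, the distribution of
\begin{align}\label{view}
\big(S_n^{[0]},G_n^{[1]},\dotsc,G_n^{[T]}\big)
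\end{align}
is the same for all initial models and all sequences $(X^{[t]},\Delta^{[t]})_{t\leq T}$. This implies single-round privacy with zero leakage.

\emph{Costs:} The reading cost $C_R$ and the writing cost $C_W$ are the total numbers of symbols downloaded and uploaded in a round, divided by $L$. The storage cost $C_S$ is the total number of symbols in all databases, divided by $L$. An object with an alphabet of size $M$ counts as $\log_qM$ symbols.

\emph{Linear storage:} A scheme has linear storage if the following holds for every fixed value of $\kappa$. Each content is a vector that is updated as
\begin{align}\label{additive}
S_n^{[t]}=S_n^{[t-1]}+\varphi_n(G_n^{[t]}),
\end{align}
and for each $J$, the answers and the decoder are fixed affine maps over the prime field of $\F_q$. The encoder and the maps $\varphi_n$ are arbitrary, and coding across subpackets is allowed. The schemes of \cite{source,journal} and both of our schemes have linear storage.

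\section{Main Result}\label{main}
\begin{theorem}\label{thm:all}
Let $N=a+b+d$ with positive integers $a,b,d$, where $a$ and $b$ divide $\ell$, and let $g=\max\{a,b\}$. Assume that $q\geq P$ and that $\F_Q\subseteq\F_q$ is a subfield with $Q\geq N+g$. There is a scheme with all-round privacy and no common key in which each database stores $L/a$ symbols, and
\begin{align}\label{costs}
C_S=\frac{N}{a},\qquad C_R\leq\frac{r'N}{a}+\frac{r'\log_qP}{\ell},\qquad C_W\leq\frac{rN}{b}+\frac{Nh}{L},
\end{align}
where
\begin{align}\label{hdef}
h=\begin{cases}
P\log_qQ, & d=1,\ a=b,\\
gP\log_qQ, & d=1,\ a\neq b,\\
gdk\lceil r^{-1/d}\rceil\log_q(eQ/r), & d\geq2.
\end{cases}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:one}
Let $q$ be any prime power, and let $a\leq N-1$ divide $\ell$. There is a scheme with single-round privacy and zero leakage in which each database stores at most $L/a$ symbols, and
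\begin{align}
C_R\leq\frac{r'(a+1)}{a}+\frac{r'\log_qP}{\ell},\qquad
C_W\leq\frac{r(a+1)}{a}+\frac{r(a+1)\log_qP}{\ell}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:conv}
Consider a non-interactive scheme with all-round privacy, over any field and with or without a common key. Let
\begin{align}
\gamma=1-\frac1N,\qquad \sigma=\min\{C_S,\lceil1/r'\rceil C_R\}.
\end{align}
(i) If the scheme has linear storage, then
\begin{align}\label{linconv}
C_W\geq\frac{r}{\gamma}\sum_{j=0}^{\lfloor1/r\rfloor-1}\left(\frac{1-jr}{\gamma\sigma}\right)^j.
\end{align}
(ii) If $1/r$ is an integer, then, without any linearity assumption,
\begin{align}\label{genconv}
\sigma+\frac{\gamma C_W}{r}\geq2+\frac1\gamma-r.
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Let $a+b=N-1$, where $a$ and $b$ divide $\ell$. Let $r\leq\frac12$, and let $1/r'$ be an integer. Let $q\to\infty$ through the powers of a fixed prime power $Q\geq 2N$, with all other parameters fixed. Then
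\begin{align}
(C_S,C_R,C_W)\to\left(\frac Na,\frac{r'N}{a},\frac{rN}{b}\right)
\end{align}
is achievable with all-round privacy. Conversely, non-interactive schemes with all-round privacy and linear storage that have $\limsup C_S\leq N/a$ or $\limsup C_R\leq r'N/a$ satisfy
\begin{align}\label{gap}
\liminf C_W\geq\frac{rN}{b}\left(1-\frac{a(2a+b)}{b^2}\,r\right).
\end{align}
For $a=b$, the last factor is $1-3r$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Achievable costs for the same $L$, $P$ and $N=2\ell+2$. The last row needs $q\geq P$ and a subfield with $Q\geq3\ell+1$.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
scheme & reading cost & writing cost & storage per database & leakage\\
\hline
\cite{source}, case 1, $B=1$ & $\frac{r'(N+\log_qP)}{\ell}$ & $\frac{rN(1+\log_qP)}{\ell}$ & $O(L^2)$ & zero in one round\\
\hline
\cite{source}, case 1, $B>1$ & $\frac{r'(N+\log_qP)}{\ell}$ & $\frac{rN(1+\log_qP)}{\ell}$ & $O(L^2/B)$ & entropy of the segment counts\\
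\hline
Theorem~\ref{thm:one}, $a=\ell$ & $\frac{r'(N/2+\log_qP)}{\ell}$ & $\frac{rN(1+\log_qP)}{2\ell}$ & $L/\ell$ & zero in one round\\
\hline
Theorem~\ref{thm:all}, $a=b=\ell$, $d=1$ & $\frac{r'(N-1+\log_qP)}{\ell}$ & $\frac{(N-1)(r+\log_qQ)}{\ell}$ & $L/\ell$ & zero over all rounds\\
\hline
\end{tabular}
\end{table}

\begin{remark}
All schemes in \cite[Theorem~1]{source} and \cite[Theorem~1]{journal} have the reading and writing costs in the first row of Table~\ref{tab}, for some $N\geq2\ell+2$. Theorem~\ref{thm:one} with $a=\ell$ therefore improves on each of them for every $B$ and $q$. It lowers the reading cost, at least halves the writing cost, stores one symbol per subpacket in each database it uses, and has zero leakage.
\end{remark}

\begin{remark}
Theorem~\ref{thm:all}, applied to $2\ell+1$ of the databases, also stores one symbol per subpacket and has a lower reading cost than these schemes, while being private over all rounds. Its writing cost is lower once $\log_Qq\geq(2\ell+1)/r$. For short subpackets over a small field or a prime field, the term $Nh/L$ can dominate, and the writing cost can exceed that of \cite{source}.
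\end{remark}

\begin{remark}
For fixed $r$, the number of bits spent on indices per updated subpacket does not depend on $P$. The parameter $d$ controls its dependence on $r$. For $r<\frac12$ and $d=\lceil\log_2(1/r)\rceil$, it is at most $2gd\log_2(eQ/r)$ bits per database.
\end{remark}

\begin{remark}
The two privacy notions have different costs. With $a=N-1$ and $q\to\infty$, the scheme of Theorem~\ref{thm:one} has $\sigma+\gamma C_W/r\to1+1/\gamma$. By \eqref{genconv}, when $1/r$ is an integer, no non-interactive scheme with all-round privacy attains this. The point $a=b$ of Corollary~\ref{cor} has $\sigma+\gamma C_W/r\to2+2/\gamma$. Its ratio to the bound \eqref{genconv} tends to $4/3$ as $N\to\infty$ and $r\to0$. We do not know whether nonlinear storage can beat \eqref{linconv}.
\end{remark}

\begin{remark}
Reference \cite{source} allows any downlink protocol, and suggests sending the most frequently updated subpackets. The scheme of Theorem~\ref{thm:one} supports this choice. All-round privacy hides these frequencies from the databases, so $J$ must then come from another rule, such as a public schedule. Information revealed by a data-dependent choice of $J$ is not covered by \eqref{view}.
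\end{remark}

\section{Proposed Schemes}\label{schemes}

\subsection{Case 1: All-Round Privacy (Proof of Theorem~\ref{thm:all})}
The storage is a CSA code \cite{csa}, and a write multiplies a shared selector by a shared update, as in \cite{acsa,source}. Using a separate selector for each updated subpacket would take $k$ vectors of length $P$. We use one selector for the whole set $X$, described in the following lemma. Its construction combines the product structure of Reed--Muller point functions \cite{itdpf} with linear key-value stores \cite{okvs} on the levels of a tree, an arrangement used in the computational setting in \cite{dmpf}.

\begin{lemma}\label{lem:sel}
Let $\beta=\lceil r^{-1/d}\rceil$. Let $h_0=P$ if $d=1$, and $h_0=\lfloor k\beta\log_Q(eQ/r)\rfloor$ if $d\geq2$. There are linear forms $\lambda_{s,j}$ on $\F_Q^{h_0}$, for $s\in[P]$ and $j\in[d]$, such that for every $X\subseteq[P]$ of size $k$, some $y_1,\dotsc,y_d\in\F_Q^{h_0}$ satisfy
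\begin{align}\label{sel}
\prod_{j=1}^d\lambda_{s,j}(y_j)=\one_X(s),\quad s\in[P].
\end{align}
\end{lemma}

\begin{IEEEproof}
For $d=1$, take the coordinate forms and $y_1=\one_X$. Let $d\geq2$. We first choose $p_1,\dotsc,p_P\in\F_Q^{h_0}$ such that any $k\beta$ or fewer of them are linearly independent. If $P\leq k\beta$, unit vectors suffice. Otherwise we choose them one at a time. Each new vector has to avoid at most $\binom{P-1}{k\beta-1}\leq\binom{P}{k\beta}\leq(e/r)^{k\beta}$ subspaces of dimension less than $k\beta$. This is possible since $(e/r)^{k\beta}Q^{k\beta-1}<Q^{h_0}$.

Regard the subpackets as the leaves of a forest with levels $1,\dotsc,d$, where the ancestor of $s$ at level $j$ is $\nu_j(s)=\lceil s/\beta^{d-j}\rceil$. Each node has at most $\beta$ children. Level 1 has at most $k\beta$ nodes, because $P\leq k\beta^d$. Let $\lambda_{s,j}(y)=p_{\nu_j(s)}^Ty$.

Call a node at level $j$ \emph{occupied} if it equals $\nu_j(s)$ for some $s\in X$. Call it \emph{relevant} if $j=1$ or its parent is occupied. Each level has at most $k\beta$ relevant nodes. Hence there is a $y_j$ such that $p_\nu^Ty_j$ is $1$ on the occupied nodes $\nu$ of level $j$ and $0$ on its other relevant nodes. If $s\in X$, all factors in \eqref{sel} are $1$. If $s\notin X$, the first unoccupied node among $\nu_1(s),\dotsc,\nu_d(s)$ is relevant and gives a zero factor.
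\end{IEEEproof}

\subsubsection{Initialization}
Fix distinct public constants $\alpha_1,\dotsc,\alpha_N,f_1,\dotsc,f_g\in\F_Q$, and set $f_{i+g}=f_i$. Partition $[\ell]$ into \emph{reading blocks} of $a$ consecutive positions, and separately into \emph{writing blocks} of $b$ consecutive positions. The $f_i$ within any block are distinct. For each subpacket $s$ and reading block $\mathcal{R}$, database $n$ stores the symbol
\begin{align}\label{storage}
S_n(s,\mathcal{R})=\sum_{i\in\mathcal{R}}\frac{W_{s,i}}{f_i-\alpha_n}+Z_{s,\mathcal{R}}(\alpha_n),
\end{align}
where $Z_{s,\mathcal{R}}$ is a polynomial over $\F_q$ of degree less than $b+d$. Initially these polynomials are independent and uniform. Each database stores $P\ell/a=L/a$ symbols.

\subsubsection{Reading Phase}
One database announces $J$, and every database sends \eqref{storage} for all $s\in J$ and all $\mathcal{R}$. After multiplication by $\prod_{i\in\mathcal{R}}(f_i-\alpha_n)$, the $N$ symbols for $(s,\mathcal{R})$ are evaluations of a polynomial of degree less than $a+b+d=N$. The user interpolates this polynomial. Its value at $f_i$ is $W_{s,i}\prod_{i'\in\mathcal{R}\setminus\{i\}}(f_{i'}-f_i)$, which gives $W_{s,i}$. The download is at most $Nk'\ell/a+k'\log_qP$ symbols.

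\subsubsection{Writing Phase}
Let $\Gamma$ be a public $P\times k$ Vandermonde matrix on $P$ distinct elements of $\F_q$. Any $k$ of its rows are linearly independent. For each $i\in[\ell]$, the user can therefore find $v_i\in\F_q^k$ with
\begin{align}\label{values}
(\Gamma v_i)_s=\Delta_{s,i},\quad s\in X.
\end{align}
The entries of $\Gamma v_i$ outside $X$ are not controlled, and the selector will erase them. For each writing block $\mathcal{B}$, let $\bar U_{\mathcal{B}}$ be the vector polynomial of degree less than $b$ with $\bar U_{\mathcal{B}}(f_i)=v_i$ for $i\in\mathcal{B}$. With $y_1,\dotsc,y_d$ from Lemma~\ref{lem:sel}, the user forms
\begin{align}
U_{\mathcal{B}}(\alpha)&=\bar U_{\mathcal{B}}(\alpha)+z_{\mathcal{B}}\prod_{i\in\mathcal{B}}(f_i-\alpha),\label{up1}\\
Y_{i,j}(\alpha)&=y_j+(f_i-\alpha)z_{i,j},\quad i\in[g],\ j\in[d],\label{up2}
\end{align}
where all $z_{\mathcal{B}}\in\F_q^k$ and $z_{i,j}\in\F_Q^{h_0}$ are fresh, independent and uniform. The message $G_n$ consists of the values of \eqref{up1} and \eqref{up2} at $\alpha_n$. It has $k\ell/b$ symbols of $\F_q$ and $gdh_0$ symbols of $\F_Q$.

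Set $Y_{i+g,j}=Y_{i,j}$, let $\mathcal{B}(i)$ be the writing block containing $i$, and define
\begin{align}
\Pi_{s,i}(\alpha)=\big(\Gamma U_{\mathcal{B}(i)}(\alpha)\big)_s\prod_{j=1}^d\lambda_{s,j}\big(Y_{i,j}(\alpha)\big).
\end{align}
Database $n$ can compute $\Pi_{s,i}(\alpha_n)$ from $G_n$. For all $s$ and $\mathcal{R}$, it adds
\begin{align}\label{incr}
\sum_{i\in\mathcal{R}}\frac{\Pi_{s,i}(\alpha_n)}{f_i-\alpha_n}
\end{align}
to $S_n(s,\mathcal{R})$. The polynomial $\Pi_{s,i}$ has degree at most $b+d$. By \eqref{sel} and \eqref{values}, $\Pi_{s,i}(f_i)=(\Gamma v_i)_s\one_X(s)=\Delta_{s,i}$ for every $s\in[P]$. Thus $\Pi_{s,i}(\alpha)/(f_i-\alpha)$ equals $\Delta_{s,i}/(f_i-\alpha)$ plus a polynomial of degree less than $b+d$. The new content has the form \eqref{storage} with $W+\Delta$ in place of $W$, which proves correctness in all rounds.

If $d=1$ and $a=b$, the two block partitions coincide, and \eqref{incr} equals
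\begin{align}
\big(\Gamma U_{\mathcal{R}}(\alpha_n)\big)_s\,(\omega_n\one_X+z)_s,\qquad \omega_n=\sum_{i=1}^a\frac{1}{f_i-\alpha_n},\quad z=\sum_{i=1}^az_{i,1}.
\end{align}
In this case the user sends the single vector $\omega_n\one_X+z\in\F_Q^P$ in place of \eqref{up2}. In every case, $G_n$ has at most $k\ell/b+h$ symbols, which gives \eqref{costs}.

\subsubsection{Privacy}
Fix the initial model and all updates. Every symbol of $S_n^{[0]}$ and of each $G_n^{[t]}$ contains its own independent uniform noise symbol with a non-zero coefficient. The tuple \eqref{view} is therefore uniform on a fixed alphabet. This proves Theorem~\ref{thm:all}.

\subsection{Case 2: Single-Round Privacy (Proof of Theorem~\ref{thm:one})}
We keep the secret permutation of \cite{source}, and observe that the databases never need to undo it. The model can be stored in permuted order, a standard device in oblivious RAM \cite{oram}. No shares are then multiplied, so ordinary ramp secret sharing suffices.

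\subsubsection{Initialization}
We use $a+1$ databases. To share a subpacket, split it into blocks $(w_1,\dotsc,w_a)$. For each block, draw a uniform $z\in\F_q$, give $w_n+z$ to database $n\leq a$, and give $z$ to database $a+1$. The coordinator gives the users a uniform permutation $\pi$ of $[P]$, and places the shares of subpacket $s$ at address $\pi(s)$.

\subsubsection{Reading Phase}
One database announces the $k'$ selected addresses, and all $a+1$ databases send their shares at these addresses. The user subtracts the last share from the others and applies $\pi^{-1}$ to the addresses. The download is at most $(a+1)k'\ell/a+k'\log_qP$ symbols.

\subsubsection{Writing Phase}
The user sends each of the $a+1$ databases the set $\pi(X)$ and fresh shares of the $k$ updates, in increasing order of address. The databases add these shares at the given addresses. This is correct because the sharing is linear. The upload is at most $(a+1)k(\ell/a+\log_qP)$ symbols.

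\subsubsection{Privacy}
For every fixed $(X,\Delta)$, the message $G_n$ is a uniform $k$-subset of $[P]$ followed by independent uniform symbols. For every fixed initial model and update sequence, $S_n^{[t]}$ is uniform because of the initial noise. This proves Theorem~\ref{thm:one}.

\section{Converse}\label{converse}
We first show that a reused key does not help under all-round privacy.

\begin{lemma}\label{lem:key}
In a non-interactive scheme with all-round privacy, for every value of $\kappa$ of positive probability, the conditional distribution of $G_n$ does not depend on $(X,\Delta)$.
\end{lemma}

\begin{IEEEproof}
Fix a possible message to database $n$, and let $p_\kappa(\iota)$ be its probability given $\kappa$ and the input $\iota=(X,\Delta)$. On inputs $\iota,\iota'$, it is sent in both of the first two rounds with probability $\mathbb{E}[p_\kappa(\iota)p_\kappa(\iota')]$. By privacy, this number is the same for all pairs of inputs. Expanding the square gives $\mathbb{E}[(p_\kappa(\iota)-p_\kappa(\iota'))^2]=0$.
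\end{IEEEproof}

From now on, $\kappa$ is fixed. Let $\Omega=\F_q^L$. A \emph{subspace} means an additive subgroup, and $\dim E=\log_q|E|$. For $Y\subseteq[P]$, let $F_Y$ be the subspace of vectors that vanish outside the subpackets in $Y$.

\subsection{Linear Storage (Proof of Theorem~\ref{thm:conv}(i))}
We pass to quotients by more and more index sets, in the spirit of the recursive converse for private information retrieval \cite{sunjafar}. The difficulty is that a storage code can have different redundancy in different parts, and these parts need not be aligned with the subpackets. We separate them by a chain of subspaces of Harder--Narasimhan type.

\subsubsection{Reduction to Additive Shares}
Cover $[P]$ by $\lceil1/r'\rceil$ sets of size $k'$, and decode each subpacket from one set containing it. This expresses the model as a constant plus $\sum_n\Lambda_n(S_n)$, where each $\Lambda_n$ is an additive map into $\Omega$. Let $D_n$ be the image of $\Lambda_n$. The map $\Lambda_n$ is a function of the content of database $n$, and it also factors through that database's answers for the cover. Hence
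\begin{align}\label{size}
\sum_n\dim D_n\leq\sigma L.
\end{align}
Let $V_n=\Lambda_n(\varphi_n(G_n))\in D_n$ and $V=(V_1,\dotsc,V_N)$. By \eqref{additive} and correctness,
\begin{align}\label{sum}
V_1+\dots+V_N=\Delta.
\end{align}
Since the possible updates span $\Omega$, we have $\sum_nD_n=\Omega$. For a subspace $E\subseteq\Omega$, define
\begin{align}
u(E)=\sum_nH(V_n\bmod E).
\end{align}
By Lemma~\ref{lem:key}, $u(E)$ does not depend on the update being written. Also $u(\{0\})\leq C_WL$ and $u(\Omega)=0$.

\subsubsection{A Chain of Subspaces}
For $x\in[0,1]$, let
\begin{align}
\zeta(E)=\sum_n\dim(D_n\cap E),\qquad\Phi_x(E)=x\zeta(E)-\dim E.
\end{align}
Since $(D_n\cap E)+(D_n\cap E')\subseteq D_n\cap(E+E')$, we have
\begin{align}
\Phi_x(E+E')+\Phi_x(E\cap E')\geq\Phi_x(E)+\Phi_x(E').
\end{align}
Call $E$ \emph{optimal for $(Y,x)$} if it maximizes $\Phi_x$ among the subspaces containing $F_Y$. Suppose that $Y\subseteq Y'$ and $x\leq x'$, and let $E$ and $E'$ be optimal for $(Y,x)$ and $(Y',x')$, respectively. As $E\cap E'\supseteq F_Y$,
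\begin{align}
\Phi_{x'}(E+E')-\Phi_{x'}(E')\geq\Phi_{x'}(E)-\Phi_{x'}(E\cap E')\geq\Phi_x(E)-\Phi_x(E\cap E')\geq0.
\end{align}
So $E+E'$ is optimal for $(Y',x')$. It follows that each $(Y,x)$ has a largest optimal subspace $E_Y(x)$, and that $E_Y(x)$ is nondecreasing in both $Y$ and $x$.

Clearly $E_Y(0)=F_Y$. Moreover $E_Y(1)=\Omega$, because $\sum_nD_n=\Omega$ implies
\begin{align}
\Phi_1(\Omega)-\Phi_1(E)=\sum_n\dim\big((D_n+E)/E\big)-\dim(\Omega/E)\geq0.
\end{align}
There are finitely many subspaces, and a subspace that is optimal on an interval of values of $x$ is also optimal at its endpoints. Therefore there are a chain and breakpoints,
\begin{align}
F_Y=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_m=\Omega,\qquad0=x_0<x_1<\dots<x_m\leq1,
\end{align}
such that $E_Y(x)=E_i$ for the largest $i$ with $x_i\leq x$, and both $E_{i-1}$ and $E_i$ are optimal for $(Y,x_i)$. For $i\in[m]$, let
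\begin{align}
c_i=\dim E_i-\dim E_{i-1},\qquad\eta_i=u(E_{i-1})-u(E_i)\geq0.
\end{align}
The equality $\Phi_{x_i}(E_{i-1})=\Phi_{x_i}(E_i)$ says that $c_i/x_i=\zeta(E_i)-\zeta(E_{i-1})$. With \eqref{size}, this gives
\begin{align}\label{budget}
\sum_ic_i=\ell(P-|Y|),\qquad\sum_i\frac{c_i}{x_i}\leq\sigma L.
\end{align}

The next lemma turns optimality into an entropy inequality. It is an entropic instance of the Brascamp--Lieb inequality for finite abelian groups \cite{christ}. We include a proof by the known convolution argument, for which see also \cite{bj}.

\begin{lemma}\label{lem:bl}
Suppose that $\Phi_x(E')\leq\Phi_x(E)$ for all $E'\supseteq E$. If $Z_n\in(D_n+E)/E$ are random variables with $\sum_nZ_n=0$, then $Z=(Z_1,\dotsc,Z_N)$ satisfies $H(Z)\leq(1-x)\sum_nH(Z_n)$.
\end{lemma}

\begin{IEEEproof}
The allowed tuples form a finite abelian group. Among the distributions on this group that maximize $\Psi(Z)=H(Z)-(1-x)\sum_nH(Z_n)$, take one with the largest entropy. It exists by compactness. Let $Z,Z'$ be independent with this distribution. Then
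\begin{align}
2H(Z)&=H(Z+Z')+H(Z|Z+Z'),\\
2H(Z_n)&\geq H(Z_n+Z_n')+H(Z_n|Z+Z').
\end{align}
Thus $2\Psi(Z)$ is at most $\Psi(Z+Z')$ plus the average of $\Psi$ over the conditional distributions of $Z$ given $Z+Z'$. That average is at most $\Psi(Z)$, so $Z+Z'$ is also a maximizer. By our choice, $H(Z+Z')\leq H(Z)=H(Z+Z'|Z')$, so $Z+Z'$ is independent of $Z'$. The distribution of $Z$ is then invariant under translation by any difference of two points of its support. Hence it is uniform on a coset of a subgroup $K$.

Let $K_n$ be the $n$th projection of $K$, and let $E'\supseteq E$ satisfy $E'/E=\sum_nK_n$. The group $K$ lies in the kernel of the sum map $\bigoplus_nK_n\to E'/E$, so $\dim K\leq\sum_n\dim K_n-\dim(E'/E)$. Also $K_n\subseteq((D_n\cap E')+E)/E$, so $\sum_n\dim K_n\leq\zeta(E')-\zeta(E)$. Therefore
\begin{align}
\Psi(Z)\leq x\sum_n\dim K_n-\dim(E'/E)\leq\Phi_x(E')-\Phi_x(E)\leq0,
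\end{align}
which proves the lemma.
\end{IEEEproof}

\subsubsection{Adding One Index Set}
Let $X$ be a set of size $k$ disjoint from $Y$, and let the user write a uniform $\Delta\in F_X$. Define
\begin{align}
\tau(E)=u(E)-H(V\bmod E),\qquad\delta_X(E)=\dim(F_X+E)-\dim E,
\end{align}
where $V$ is reduced componentwise. If $E\subseteq E'$, then $H(V\bmod E\,|\,V\bmod E')\leq u(E)-u(E')$, and so $\tau(E)\geq\tau(E')$.

We first bound $\tau$ from above. By \eqref{sum}, $\Delta\bmod E$ is a function of $V\bmod E$. It has entropy $\delta_X(E)$, and it is independent of each $V_n$ by Lemma~\ref{lem:key}. Thus $H(V\bmod E)\geq\delta_X(E)+H(V_n\bmod E)$. Averaging over $n$ gives
\begin{align}\label{upper}
\tau(E)\leq\gamma u(E)-\delta_X(E).
\end{align}

For a lower bound, let primes denote the quantities of the chain for $Y\cup X$. Every $E'_{i-1}$ contains $F_X$, so the $V_n$ sum to zero modulo $E'_{i-1}$. Apply Lemma~\ref{lem:bl} with $(E'_{i-1},x'_i)$, conditionally on each value of $V\bmod E'_i$. We get
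\begin{align}
H(V\bmod E'_{i-1}\,|\,V\bmod E'_i)&\leq(1-x'_i)\sum_nH(V_n\bmod E'_{i-1}\,|\,V\bmod E'_i)\leq(1-x'_i)\eta'_i.
\end{align}
Equivalently, $\tau(E'_{i-1})-\tau(E'_i)\geq x'_i\eta'_i$. Sum over the $i$ with $x'_i>x$, and use $\tau(\Omega)=0$ and $E_Y(x)\subseteq E_{Y\cup X}(x)$. Together with \eqref{upper}, this yields
\begin{align}\label{step}
\gamma u(E_Y(x))\geq\delta_X(E_Y(x))+\sum_{i:\,x'_i>x}x'_i\eta'_i,\quad x\in[0,1].
\end{align}

We will average \eqref{step} over a uniform $k$-subset $X$ of $[P]\setminus Y$. For $E\supseteq F_Y$, add the subpackets outside $Y$ to $E$ in random order. The expected increments of the dimension are nonincreasing by submodularity, and they sum to $L-\dim E$. Hence
\begin{align}\label{han}
\mathbb{E}_X\,\delta_X(E)\geq\frac{k}{P-|Y|}(L-\dim E).
\end{align}

\subsubsection{The Recursion}
Define $M_j(Y)=\sum_ix_i^j\eta_i\geq 0$, using the chain for $Y$. Let $0\leq j<\lfloor1/r\rfloor$ and $|Y|=jk$. Let $\xi\in[0,1]$ be random with $\Pr(\xi<x)=x^j$ for $0<x\leq1$, so that $\xi=0$ when $j=0$. Since $u(E_Y(x))=\sum_{i:x_i>x}\eta_i$ and $L-\dim E_Y(x)=\sum_{i:x_i>x}c_i$, setting $x=\xi$ in \eqref{step}, taking expectations and using \eqref{han} gives
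\begin{align}\label{moment}
\gamma M_j(Y)\geq\frac{k}{P-jk}\sum_ic_ix_i^j+\mathbb{E}_X\,M_{j+1}(Y\cup X).
\end{align}
The function $y\mapsto y^{-j}$ is convex and nonincreasing for $y>0$. Jensen's inequality at the points $1/x_i$, with weights proportional to $c_i$, and \eqref{budget} give
\begin{align}
\sum_ic_ix_i^j\geq\ell(P-jk)\left(\frac{1-jr}{\sigma}\right)^j.
\end{align}
Let $\bar M_j$ be the average of $M_j(Y)$ over all $Y$ of size $jk$. Then \eqref{moment} implies
\begin{align}
\gamma\bar M_j\geq rL\left(\frac{1-jr}{\sigma}\right)^j+\bar M_{j+1}.
\end{align}
Multiply by $\gamma^{-j-1}$ and sum over $0\leq j<\lfloor1/r\rfloor$. Since $\bar M_0=u(\{0\})\leq C_WL$ and $\bar M_{\lfloor1/r\rfloor}\geq0$, we obtain \eqref{linconv}.

\subsection{Arbitrary Storage (Proof of Theorem~\ref{thm:conv}(ii))}
Let $T=1/r$, and partition $[P]$ into sets $X_1,\dotsc,X_T$ of size $k$. If $\sigma=C_S$, let $A_n$ be the content of database $n$ after $T$ writes. Otherwise, let $A_n$ be the list of answers it would then give for a fixed cover of $[P]$ by $\lceil1/r'\rceil$ sets of size $k'$. In both cases, $A=(A_1,\dotsc,A_N)$ has at most $q^{\sigma L}$ possible values and determines $W^{[T]}$.

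The subspace $F_{X_1}$ has $q^{(1-r)L}$ cosets. For one of them, at most $q^{(\sigma-1+r)L}$ values of $A$ decode into that coset. Fix $W^{[0]}$ in this coset. Then $A_n$ is a function of $G_n^*=(G_n^{[1]},\dotsc,G_n^{[T]})$. By Lemma~\ref{lem:key} and the freshness of the users' randomness, $G_n^*$ is independent of the updates. In particular, $\Sigma=\sum_nH(A_n)$ is the same in the following two experiments.

In the first experiment, the updates are independent and uniform on $F_{X_1},\dotsc,F_{X_T}$. Then $W^{[T]}$ is uniform on $\Omega$ and independent of each $A_n$. Hence $\Sigma\geq H(A)\geq L+H(A_n)$, and averaging over $n$ gives $\Sigma\geq L/\gamma$.

In the second experiment, all $T$ updates are independent and uniform on $F_{X_1}$. The model stays in the chosen coset, so $H(A)\leq(\sigma-1+r)L$. The updates have total entropy $L$, and by correctness they are determined by $G^*=(G_1^*,\dotsc,G_N^*)$. Therefore, for each $n$,
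\begin{align}
L\leq H(G^*|G_n^*)\leq H(A|A_n)+\sum_{i\neq n}H(G_i^*|A_i)=H(A)-\Sigma+\sum_{i\neq n}H(G_i^*).
\end{align}
Average over $n$ and use $\sum_iH(G_i^*)\leq TC_WL$. This gives
\begin{align}
L\leq(\sigma-1+r)L-\frac{L}{\gamma}+\frac{\gamma C_WL}{r},
\end{align}
which is \eqref{genconv}.

\subsection{Proof of Corollary~\ref{cor}}
Achievability is Theorem~\ref{thm:all} with $d=1$, since $\log_qP$ and $\log_qQ$ tend to zero. For the converse, we have $\limsup\sigma\leq N/a$, and the right side of \eqref{linconv} is continuous and nonincreasing in $\sigma$. We may thus set $\sigma=N/a$, so that $\theta=1/(\gamma\sigma)=a/(a+b)$.

For $j<\lfloor1/r\rfloor$, Bernoulli's inequality gives $(1-jr)^j\geq1-j^2r$. For $j\geq\lfloor1/r\rfloor\geq2$, we have $j^2\geq j+1>1/r$, so $1-j^2r<0$. The sum in \eqref{linconv} is therefore at least
\begin{align}
\sum_{j=0}^\infty\theta^j(1-j^2r)=\frac{1}{1-\theta}\left(1-\frac{\theta(1+\theta)}{(1-\theta)^2}\,r\right).
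\end{align}
Since $\gamma(1-\theta)=b/N$ and $\theta(1+\theta)/(1-\theta)^2=a(2a+b)/b^2$, this proves \eqref{gap}.

\begin{remark}
In \cite{source}, all updated symbols are assumed to be non-zero. If $\Delta$ is uniform on such updates, then $H(\Delta\bmod E)\geq\delta_X(E)-k\ell\log_q\frac{q}{q-1}$. Thus \eqref{upper} changes by a term that vanishes as $q\to\infty$, and Corollary~\ref{cor} holds under that convention as well.
\end{remark}

\end{document}
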